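# Row scaling and the actual convergence rate of greedy Motzkin-Kaczmarz methods

Claude

*Autonomous unpublished manuscript*

**Summary.** Multiplying the equations of a linear system by positive numbers leaves their hyperplanes unchanged, but it changes the choices made by the maximum residual rule. We determine how much this can slow down the Motzkin method and the greedy randomized Motzkin-Kaczmarz (GRMK) method. If the row norms differ by a factor of at most $K$, the known convergence factors allow order $K^2$ iterations per digit of accuracy. We show that for every fixed set of hyperplanes the worst value is either bounded or asymptotic to $C(\log K)^{d-2}$, and we find $d$ and $C$ explicitly. The block version has the same order for almost every set of hyperplanes. For well-conditioned sets of $n$ hyperplanes in dimension $n$, the behavior changes when $\log K$ is of order $n$. Below that range the worst cost is $nK^{2-o(1)}$, and above it the worst cost is $(\Theta(\log K/n))^{n-2}$.

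## 1 Introduction

Let
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\tag{1}$$
be a consistent system without zero rows. A Kaczmarz method [1] solves (1) by projecting the iterate onto the hyperplane of one equation at a time. The equation may be drawn at random [2] or chosen greedily. The greedy randomized Kaczmarz (GRK) method of Bai and Wu [3] favors distant hyperplanes, whereas the Motzkin method [4, 5] takes the largest residual. Zhang and Li [6] used the residual rule to build the GRMK method and its block version, the GMBK method. In their experiments the residual and distance versions perform similarly.

The two rules react differently to the units in which the equations are written. Let $A=WU$, where $W$ is positive diagonal and $U$ has unit rows, and let $K(A)$ be the ratio of the largest to the smallest row norm. Distances to the hyperplanes depend only on $U$, but residuals also depend on $W$. The convergence factor in [6] contains an extra ratio of row norms, and its authors stress that such factors can be far from the *actual* convergence rate introduced in [7]. This suggests the following question.

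*If the hyperplanes are kept fixed, how slow can the actual rate become under a scaling with $K(A)\le K$?*

The existing convergence factors lose a power of $K$. Nutini et al. [8] obtain the factor $1-\sigma(A,\infty)^2/\max_i\|A^{(i)}\|_2^2$, where $\sigma(A,\infty)$ is a Hoffman-type constant. For nonsingular $A$ this factor is at least $1-K(A)^{-2}$. Their multi-step bound gives no asymptotic improvement when two rows of largest norm are not orthogonal. The weighted Gauss-Southwell bounds for positive definite systems in [9, 10] have the same quadratic loss, and the analyses in [11, 12] assume unit rows.

The closest result comes from the theory of products of projections. Güntürk and Thao [13, Proposition 5.1] prove a bound which, for $m$ fixed hyperplanes visited in any order, limits the number of steps longer than $\epsilon$ times the initial error to $O(|\log\epsilon|^m)$; see also [14]. Together with inequality (3) below, this gives $O((\log K)^m)$ iterations per digit for single-row methods. So a polylogarithmic upper bound is implicit in their work. Here we find the exact exponent, which is governed by rank and not by the number of equations. We also find the leading constant, scalings that attain it asymptotically, and the dependence on the dimension.

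Section 2 contains the notation and four lemmas. Section 3 treats the GRMK method and Section 4 the GMBK method. Section 5 gives examples whose dimension grows with $K$.

## 2 Notation and preliminaries

Unmarked norms are Euclidean and logarithms are natural. The $i$-th row of $A$ is $A^{(i)}$, and $d=\operatorname{rank}A$. We write $x_\star=A^\dagger b$, $e_k=x_k-x_\star$ and $r_k=b-Ax_k=-Ae_k$. The methods we study are instances of the following scheme.

**Algorithm 1.** The residual-greedy scheme.

- INPUT: $A$, $b$, $\theta\in(0,1]$, and $x_0$ in the row space $\mathcal R(A^T)$.
- For $k=0,1,2,\ldots$, as long as $r_k\ne0$:
  - Choose a nonempty set $J_k\subseteq\{i:|r_k^{(i)}|\ge\theta\|r_k\|_\infty\}$.
  - Set $x_{k+1}=x_k+A_{J_k}^\dagger(b_{J_k}-A_{J_k}x_k)$.

A *trajectory* is any sequence allowed by Algorithm 1, continued as a constant if it reaches $x_\star$. A *method* is a deterministic or random rule for choosing $J_k$. Either is called *single-row* if $|J_k|=1$ for all $k$.

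**Remark 1.** The Motzkin method is a single-row method with $\theta=1$. The methods of [6] form the set
$$\mathcal I_k=\Big\{i:\ |r_k^{(i)}|^2\ge\frac12\Big(\|r_k\|_\infty^2+\sum_l\frac{\|A^{(l)}\|^2}{\|A\|_F^2}|r_k^{(l)}|^2\Big)\Big\}.$$
The GRMK method samples one index from $\mathcal I_k$, and the GMBK method takes $J_k=\mathcal I_k$. Both fit Algorithm 1 with $\theta=1/\sqrt2$.

Fix a method. Using the actual rate of [6, 7], define
$$\rho(A)=\sup_{b,\ x_0\ne x_\star}\ \limsup_{k\to\infty}\Big(\frac{\mathrm E\|e_k\|^2}{\|e_0\|^2}\Big)^{1/k},\qquad T(A)=\frac1{\log(1/\rho(A))},$$
with $T(A)=0$ if $\rho(A)=0$. Thus $T(A)\log 10$ is the long-run number of iterations per digit of the mean squared error. Our main object is
$$T_U(K)=\sup\{T(WU):K(WU)\le K\}.$$

Let $\sigma\in(0,1]$ be the minimum, over all submatrices formed by $d$ independent rows of $U$, of the $d$-th singular value. By eigenvalue interlacing, any independent rows $v_1,\ldots,v_j$ of $U$ satisfy
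$$\sum_{l\le j}\langle v_l,e\rangle^2\ge\sigma^2\|Pe\|^2,\tag{2}$$
where $P$ is the orthogonal projector onto their span.

Step $\tau$ subtracts from $e_\tau$ its projection onto the span of the rows in $J_\tau$. Hence its length $s_\tau=\|e_{\tau+1}-e_\tau\|$ satisfies
$$s_\tau\ge\frac{|r_\tau^{(i)}|}{\|A^{(i)}\|}\ge\frac{\theta\|r_\tau\|_\infty}{\|A^{(i)}\|}\ge\frac{\theta\sigma}{K(A)\sqrt d}\|e_\tau\|\qquad(i\in J_\tau).\tag{3}$$

### Gradings

A *grading* of $A$ consists of subspaces $\{0\}=V_0\subsetneq\cdots\subsetneq V_t=\mathcal R(A^T)$, with orthogonal projectors $P_j$, and nonincreasing positive sequences $(a_j)$, $(\omega_j)$ such that

- $a_j\|P_je\|\le\|Ae\|_\infty$ for all $e$;
- every row of $A$ outside $V_{j-1}$ has norm at most $\omega_j$.

Taking $e\in V_j\cap V_{j-1}^\perp$ shows that $a_j\le\omega_j$. Put
$$\gamma_j=\frac{\theta a_j}{\omega_j},\qquad g_j=\log\frac{a_j}{a_{j+1}},\qquad \eta_j=\frac{\omega_j}{\theta a_{j-1}},$$
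$$p_j(\tau)=\|P_je_\tau\|,\qquad \pi_j(\tau)=\max_{l\ge j}a_lp_l(\tau).$$

The *level* of a row is the least $j$ for which it lies in $V_j$. The level of a step is the largest level of its rows. A step of level at most $j$ decreases $p_j^2$ by exactly $s_\tau^2$ and does not increase $\pi_j$. We always have
$$\pi_{j+1}\le\pi_j\le\exp(g_j)\,\pi_{j+1}.\tag{4}$$
At a step $\tau$ of level $j$, (3) gives
$$a_jp_j(\tau)\ge a_js_\tau\ge\gamma_j\|r_\tau\|_\infty\ge\gamma_j\pi_j(\tau).\tag{5}$$

Fix a trajectory and a time $k$ with $e_k\neq0$, and put $\Lambda=\log(\|e_0\|/\|e_k\|)$. The steps of level greater than $j$ cut the remaining steps among $0,\ldots,k-1$ into intervals, possibly empty. We call these intervals *$j$-runs*. Their number $R_j$ is one more than the number of steps of level greater than $j$. Let $D_j$ be the total decrease of $\log\pi_j$ within the $j$-runs, and let $Z_j=R_j+D_j$. Then $R_0=k+1$ and $Z_t=1+\Lambda$.

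**Lemma 1.** *We have*
$$R_{j-1}\le2\gamma_j^{-3}Z_j\quad(j\ge1),\qquad Z_{j-1}\le3\gamma_j^{-3}(1+g_{j-1})Z_j\quad(j\ge2).$$
*Consequently*
$$k\le(1+\Lambda)\prod_{j=1}^t3\gamma_j^{-3}\prod_{j=1}^{t-1}(1+g_j).\tag{6}$$
*The factor $1+g_1$ can be omitted if $\dim V_1=1$.*

*Proof.* By (5), a step of level $j$ has $s_\tau\ge\gamma_jp_j(\tau)$, so it multiplies $p_j$ by at most $\exp(-\gamma_j^2/2)$. Consider a $j$-run with $\mu\ge1$ such steps, over which $\log\pi_j$ decreases by $\Delta$. Use $a_jp_j\le\pi_j$ at the first of these steps and (5) at the last. This gives
$$\mu\le1+2\gamma_j^{-2}\big(\log(1/\gamma_j)+\Delta\big).$$
Summing over the runs and adding $R_j$, we get
$$R_{j-1}\le2\gamma_j^{-2}\big(1+\log(1/\gamma_j)\big)Z_j\le2\gamma_j^{-3}Z_j.$$

Applying (4) at both ends of every $(j-1)$-run gives $D_{j-1}\le g_{j-1}R_{j-1}+D_j$. This proves the second inequality, and (6) follows.

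If $\dim V_1=1$, a step of level 1 makes $p_1$ zero. No two such steps are then consecutive, so $R_0\le2R_1$. Using this with the bound on $R_1$ avoids the factor $1+g_1$. ∎

The next lemma describes a step when $\eta_j$ is small.

**Lemma 2.** *Let step $\tau$ have level $j\ge2$ and length $s$, and suppose $\eta_j\le1/2$.*

*(a) We have $p_{j-1}(\tau)\le\eta_js$. If $\tau'$ is the next step of level at least $j$, then $p_{j-1}(\tau')\le6\eta_js/\theta$.*

*(b) Suppose the step uses a single row, with normalization $u$, and $V_j\cap V_{j-1}^\perp$ is spanned by a unit vector $q$. Put $c=\|P_{j-1}u\|$. Then*
$$|\langle q,e_\tau\rangle|\ge s/2,\qquad \langle q,e_{\tau+1}\rangle=(c^2+\zeta)\langle q,e_\tau\rangle\quad\text{with }|\zeta|\le2\eta_j.$$

*Proof.* (a) By (3), $a_{j-1}p_{j-1}(\tau)\le\|r_\tau\|_\infty\le\omega_js/\theta$. This is the first claim.

Between times $\tau+1$ and $\tau'$ the error moves parallel to $V_{j-1}$, and $p_{j-1}$ does not increase. Hence
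$$\|e_{\tau'}-e_\tau\|\le s+2p_{j-1}(\tau+1)\le5s.$$
At time $\tau'$, every row of level at least $j$ therefore has residual at most $\omega_js/\theta+5\omega_js\le6\omega_js/\theta$ in modulus. One of these rows is selected, so $\|r_{\tau'}\|_\infty\le6\omega_js/\theta^2$. Dividing by $a_{j-1}$ proves the second claim.

(b) Put $z=\langle u,e_\tau\rangle$ and $y=\langle q,e_\tau\rangle$, so that $|z|=s$. By (a), $\langle u,q\rangle y=(1+\xi)z$ with $|\xi|\le\eta_j$. Thus $|y|\ge s/2$. Since $\langle u,q\rangle^2=1-c^2$, the new coordinate is
$$y-z\langle u,q\rangle=\Big(c^2+\frac{\xi(1-c^2)}{1+\xi}\Big)y.\qquad∎$$

### Components and linked bases

As in [8], join two rows by an edge if they are not orthogonal. The connected components of this graph are the *components* of $A$, or of $U$. They span mutually orthogonal subspaces. If we project a trajectory onto one of these subspaces and delete the steps that do not involve it, we obtain a trajectory for that component.

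**Lemma 3.** *Consider a single-row method and positive numbers $T_c$ indexed by components.*

*(a) Suppose that for each component $c$, all its single-row trajectories satisfy $k\le2T_c\Lambda+C$ whenever $e_k\ne0$, for some constant $C$. Then $T(A)\le\sum_cT_c$.*

*(b) Suppose that each component $c$ in some family has an initial error from which all its single-row trajectories satisfy $\|e_k\|^2\ge C'\exp(-k/T_c)$, for some $C'>0$. Then $T(A)\ge\sum_cT_c$, where the sum is over that family.*

*Proof.* Let $k_c$ of the first $k$ steps belong to component $c$.

(a) By (3), just before the last of these $k_c$ steps, the error in component $c$ is at least a fixed multiple of $\|e_k\|$. Hence $k_c\le2T_c\Lambda+O(1)$, where $\Lambda$ now refers to the whole system and $O(1)$ is independent of $k$ and of the trajectory. Now sum over $c$.

(b) Start from the sum of the given initial errors. For each $k$, some member of the family satisfies $k_c/T_c\le k/\sum_cT_c$. Its error bounds the whole error from below. ∎

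Let $v_1,\ldots,v_l$ be independent vectors with orthonormal Gram-Schmidt vectors $q_1,\ldots,q_l$. Call the list *linked* if $\langle v_{i+1},q_i\rangle\ne0$ for all $i<l$. Equivalently, the Cholesky factor of its Gram matrix has no zero on the first subdiagonal. A generic list is linked. To handle every matrix we need the following fact.

**Lemma 4.** *The span of any component has a linked basis consisting of rows of that component.*

*Proof.* Write $x\perp y\mid S$ if the projections of $x$ and $y$ onto $S^\perp$ are orthogonal. Let $v_{<i}=\{v_1,\ldots,v_{i-1}\}$. A list is linked exactly when none of the relations $v_i\perp v_{i+1}\mid v_{<i}$ holds.

We use a standard property of Gaussian conditional independence (compare [15]). Take three vectors that are independent modulo the span of $S$, and let $G$ be the Gram matrix of their projections onto $S^\perp$. There are six relations of the form $x\perp y\mid S$ or $x\perp y\mid S,z$ among them.

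(∗) *If $G$ is irreducible, at most one of the six relations holds.*

Indeed, each relation says that an off-diagonal entry of $G$ or $G^{-1}$ vanishes. If $G_{12}=0$, then $G_{13}G_{23}\neq0$, and the cofactor formula shows that $G^{-1}$ has no zero entry. The same argument applies to $G^{-1}$. Note that (∗) applies to any three consecutive members of a linked list, with $S$ the set of their predecessors.

*Step 1: exchanging neighbors.* For a linked list of length $l$ and $1<i<l$, consider the relations
$$M_i:\ v_{i-1}\perp v_{i+1}\mid v_{<i-1},\qquad C_i:\ v_{i-1}\perp v_{i+1}\mid v_{<i-1},v_i.$$
Declare both false for $i=1$ and $i=l$. By (∗), $M_i$ and $C_i$ never hold together. Exchanging $v_i$ and $v_{i+1}$ keeps the list linked exactly when $M_i$ and $C_{i+1}$ both fail. Call such an exchange *allowed*.

Fix $1<j<l$. We claim that the vectors before $v_j$, and those after it, can be reordered so that the list stays linked and an exchange involving $v_j$ is allowed.

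Among the linked reorderings of $v_1,\ldots,v_{j-1}$, choose one in which $M_i$ fails for an index $i\le j-1$ that is as large as possible. Suppose $i<j-1$. Then $M_{i+1}$ holds, so $C_{i+1}$ fails, and we may exchange $v_i$ and $v_{i+1}$. The new $M_{i+1}$ is a different relation on the same triple, so it fails by (∗). This contradicts maximality. Hence $M_{j-1}$ fails.

Next, among the linked reorderings of $v_{j+1},\ldots,v_l$, choose one in which $C_i$ fails for an index $i\ge j+1$ that is as small as possible. This does not affect $M_{j-1}$. Suppose $i>j+1$. Then $C_{i-1}$ holds, so $M_{i-1}$ fails, and we may exchange $v_{i-1}$ and $v_i$. The new $C_{i-1}$ fails by (∗), which contradicts minimality. Hence $C_{j+1}$ fails.

Finally, one of $C_j$ and $M_j$ fails. Accordingly, $v_j$ can be exchanged with $v_{j-1}$ or with $v_{j+1}$.

*Step 2: inserting a row.* Suppose a nonempty linked list of rows spans a proper subspace $V$ of the span of the component. By connectedness, some row $z$ lies neither in $V$ nor in $V^\perp$. Put $\alpha_i=\langle z,q_i\rangle$ and $\alpha_0=\alpha_{l+1}=1$.

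We can arrange that two consecutive $\alpha_i$ are nonzero. Choose $1\le j\le l$ with $\alpha_j\ne0$. If $j=1$ or $j=l$, we are done. Otherwise reorder as in Step 1, which leaves $q_j$ unchanged. If now $\alpha_{j-1}=\alpha_{j+1}=0$, perform the allowed exchange. It replaces two Gram-Schmidt vectors by another orthonormal basis of their plane. Because the list is linked, neither new vector is parallel to an old one. The projection of $z$ onto this plane is $\alpha_jq_j$, so both of its new coordinates are nonzero.

Now let $j\le l+1$ be the largest index with $\alpha_{j-1}\alpha_j\ne0$, and insert $z$ in position $j$. The earlier links are unchanged, and the links involving $z$ hold by the choice of $j$. For $j\le i<l$ we must exclude $v_i\perp v_{i+1}\mid v_{<i},z$. By maximality of $j$, there are two cases.

- If $\alpha_i=\alpha_{i+1}=0$, then $z$ is orthogonal to both vectors given $v_{<i}$, and the link is unaffected.
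- If exactly one of $\alpha_i,\alpha_{i+1}$ vanishes, the triple $v_i,v_{i+1},z$ has an irreducible Gram matrix given $v_{<i}$ and already satisfies one relation. By (∗) it satisfies no other.

The longer list is therefore linked. Starting from one row and repeating the insertion proves the lemma. ∎

## 3 The GRMK method

We begin with a bound that holds on every trajectory, including block trajectories.

**Theorem 1.** *Let $K(A)\le K$ and put*
$$N=\Big(\frac4{\theta\sigma}\Big)^{3d}\Big(2+\frac{\log K}{d-2}\Big)^{d-2},$$
*where the second factor is omitted if $d\le2$. Every trajectory of Algorithm 1 satisfies*
$$\|e_k\|\le\exp(1-k/N)\,\|e_0\|,\qquad k=0,1,2,\ldots.$$

*Proof.* Form a *heaviest-first basis* by repeatedly choosing a row of largest norm outside the span of the rows already chosen. Let $w_1\ge\cdots\ge w_d$ be the norms of these rows.

Group the basis rows according to the intervals $(2^{-l-1}w_1,2^{-l}w_1]$ that contain their norms. Let the $j$-th nonempty group have $m_j$ rows, and let $\omega_j$ be the right endpoint of its interval. Let $V_j$ be the span of the first $j$ groups, and set
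$$\nu_j=\sum_{l\le j}m_l\frac{\omega_j^2}{\omega_l^2},\qquad a_j=\frac{\sigma\omega_j}{2\sqrt{\nu_j}}.$$
By (2) and the choice of basis, this is a grading, with $\gamma_j=\theta\sigma/(2\sqrt{\nu_j})$.

Since $\omega_j/\omega_l\le2^{l-j}$ for $l\le j$, we have $1\le\nu_j\le d$ and $\sum_j\nu_j\le4d/3$. The inequality $\log\nu\le0.37\nu$ gives $\prod_j\nu_j^{3/2}\le2.1^d$. Therefore
$$\prod_j3\gamma_j^{-3}\le\Big(\frac{24\cdot2.1}{(\theta\sigma)^3}\Big)^d\le\Big(\frac4{\theta\sigma}\Big)^{3d}.$$

Either $t<d$ or $\dim V_1=1$. So at most $d-2$ factors $1+g_j$ are needed in (6), and none if $d\le2$. For $d\ge3$,
$$\sum_jg_j=\log(a_1/a_t)\le\log K+\tfrac12\log d\le\log K+d-2.$$
The arithmetic-geometric mean inequality turns (6) into $k\le N(1+\Lambda)$, which is the assertion. ∎

We next construct slow scalings. For a linked basis $v_1,\ldots,v_d$ of unit rows, let $c_j\in(0,1)$ be the cosine of the angle between $v_j$ and the span of its predecessors, for $j\ge2$. Put
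$$h=\min_j|\langle v_{j+1},q_j\rangle|,\qquad G_0=\log\frac{24}{\theta^2\sigma h^2}.$$

**Lemma 5.** *Let $d\ge3$. Give the row $v_j$ the norm $\omega_j$, where $g_j=\log(\omega_j/\omega_{j+1})>G_0$ for all $j<d$. Give every other row the norm $\theta\sigma\omega_d/4$. Set*
$$\eta=\frac{2\exp(-\min_jg_j)}{\theta\sigma},\qquad \lambda_j=\log\frac1{c_j^2-2\eta},\qquad T'=\frac{\prod_{j=2}^{d-1}(g_j-G_0)}{\prod_{j=2}^d\lambda_j}.$$
*Then every single-row trajectory satisfies*
$$\|e_k\|^2\ge\exp(-2\lambda_d-k/T')\,\langle q_d,e_0\rangle^2.$$

*Proof.* By (2), the spaces $V_j=\operatorname{span}(v_1,\ldots,v_j)$ and the numbers $a_j=\sigma\omega_j/2$ give a grading. It has
$$\eta_{j+1}=\frac{2\exp(-g_j)}{\theta\sigma}\le\eta<\frac{h^2}{12}.$$
Since $c_j\ge h$, the numbers $\lambda_j$ are well defined. A row outside the basis has residual at most $\theta a_d\|e_\tau\|/2<\theta\|r_\tau\|_\infty$ in modulus, so it is never selected.

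Write $y_j(\tau)=\langle q_j,e_\tau\rangle$. Suppose step $\tau$ uses $v_{j+1}$ and has length $s$, and let $\tau'$ be the next step of level greater than $j$. Lemma 2(a) gives
$$|y_j(\tau+1)|\ge(h-\eta)s\ge\frac{hs}2,\qquad |y_j(\tau')|\le\frac{6\eta_{j+1}s}\theta\le\frac{hs}2\exp(G_0-g_j).\tag{7}$$
Within the intervening $j$-run, only steps on $v_j$ change $y_j$. Hence the run contains at least one such step. For $j\ge2$, Lemma 2(b) shows that each of them multiplies $|y_j|$ by at least $\exp(-\lambda_j)$. The run then contains at least $(g_j-G_0)/\lambda_j$ of them.

Apply this for $j=d-1,\ldots,1$. Between consecutive steps on $v_d$ there are at least
$$M=\prod_{j=2}^{d-1}\frac{g_j-G_0}{\lambda_j}$$
steps on $v_2$, and at least as many on $v_1$. Thus at most $1+k/(2M)$ of the first $k$ steps use $v_d$. Only these steps change $y_d$, and each multiplies $y_d^2$ by at least $\exp(-2\lambda_d)$. Since $T'=M/\lambda_d$, the result follows. ∎

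For a component $U_c$ of rank $d_c$, define
$$\Gamma(U_c)=\max\ \prod_{j=2}^{d_c}\frac1{\log(1/c_j^2)},$$
where the maximum is over the linked bases formed from its rows. By Lemma 4, $0<\Gamma(U_c)<\infty$. We can now state the main result.

**Theorem 2.** *Let $U$ be any matrix with unit rows, and let $d_*$ be the largest rank of a component. Consider any single-row method, such as the Motzkin or the GRMK method. If $d_*\le2$, then $T_U(K)$ is bounded in $K$. If $d_*\ge3$, then*
$$T_U(K)=(1+o(1))\Big(\frac{\log K}{d_*-2}\Big)^{d_*-2}\sum_{c:\ d_c=d_*}\Gamma(U_c)\qquad(K\to\infty).\tag{8}$$

*Proof.* Put $L=\log K$. First let $U$ be connected, of rank $d\ge3$, and write $\Gamma=\Gamma(U)$. Constants $C$ depend only on $U$ and $\theta$. All $o(\cdot)$ terms are uniform over scalings and trajectories.

*Lower bound.* Apply Lemma 5 to a basis attaining $\Gamma$, with
$$g_1=\sqrt L,\qquad g_2=\cdots=g_{d-1}=\frac{L-\sqrt L-\log(4/(\theta\sigma))}{d-2}.$$
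The ratio of row norms is at most $K$, and $\eta\to0$. Hence $T'=(1+o(1))\Gamma\,(L/(d-2))^{d-2}$.

*Upper bound.* We show that for every scaling with $K(A)\le K$, every single-row trajectory satisfies
$$k\le\Big(2\Gamma\Big(\frac L{d-2}\Big)^{d-2}+o(L^{d-2})\Big)\Lambda+CL^{d-2}.\tag{9}$$

Take a heaviest-first basis, with norms $\omega_j$ and Gram-Schmidt vectors $q_j$. Let $V_j$ be the span of its first $j$ rows, and let $a_j=\sigma\omega_j/\sqrt d$. By (2) this is a grading. All $\gamma_j$ equal $\gamma=\theta\sigma/\sqrt d$, and $\sum_jg_j\le L$.

If $g_j<\sqrt L$ for some $2\le j\le d-1$, then Lemma 1 gives $k\le CL^{d-5/2}(1+\Lambda)$, and (9) holds. Assume from now on that all these gaps are at least $\sqrt L$. Then $\eta_j=o(1)$ for $j\ge3$.

Put $z_2=p_2$, and $z_j(\tau)=|\langle q_j,e_\tau\rangle|$ for $j\ge3$. Call a row of level 3 *active* if it is not orthogonal to $V_2$. Call a row of level $j>3$ active if it is not orthogonal to $q_{j-1}$. A step on an inactive row of level $j$ leaves $z_{j-1}$ unchanged. We use the following counts and constants.

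- For $j\ge3$, let $N_j$ count the steps on active rows of level $j$. Let $\hat c_j$ be the largest value of $\|P_{j-1}u\|$ over such rows $u$ of $U$, and put $\ell_j=1/\log(1/\hat c_j^2)$.
- Let $N_2$ count all steps of level at most 2. Let $\hat c_2$ be the largest value of $|\langle u,u'\rangle|$ over nonparallel rows of $U$ in $V_2$, and put $\ell_2=2/\log(1/\hat c_2^2)$.

Set $\ell_j=0$ if there is no such row or if $\hat c_j=0$.

Consider a $j$-run, $j\ge2$, that starts at time $\tau_0$, ends at time $\tau_1$, and contributes $\mu$ to $N_j$. We claim that
$$\mu\le C+(\ell_j+o(1))\log^+\frac{a_jz_j(\tau_0)}{\pi_j(\tau_1)}.\tag{10}$$

For $j\ge3$ and large $K$, Lemma 2(b) shows that no step of the run increases $z_j$. It also shows that each counted step multiplies $z_j$ by at most $\hat c_j^2+o(1)$. At the last counted step, Lemma 2(b) and (5) give $a_jz_j\ge\gamma\pi_j(\tau_1)/2$. This proves (10) for $j\ge3$.

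For $j=2$, consecutive steps of the run use nonparallel rows in the plane $V_2$. So each step after the first multiplies $p_2$ by at most $\hat c_2$. If $\mu\ge4$, one of the last two steps has level 2. At that step, (5) gives $\gamma\pi_2(\tau_1)\le a_2\hat c_2^{\,\mu-3}z_2(\tau_0)$. This proves (10) for $j=2$.

For $j=d$, (10) reads $N_d\le C+(\ell_d+o(1))\Lambda$. For $j<d$, (4) bounds the $\log^+$ term in (10) by
$$g_j+\log\frac{\pi_{j+1}(\tau_0)}{\pi_{j+1}(\tau_1)}.$$
The term $g_j$ can be avoided if the run directly follows an inactive step $\tau$ of level $j+1$. In that case (5) gives
$$a_jz_j(\tau_0)=a_jz_j(\tau)\le\|r_\tau\|_\infty\le\pi_{j+1}(\tau)/\gamma,$$
so the $\log^+$ term is at most $C+\log(\pi_{j+1}(\tau)/\pi_{j+1}(\tau_1))$.

Exactly $N_{j+1}+R_{j+1}$ of the $j$-runs are not of this kind. The logarithms of ratios of $\pi_{j+1}$ come from disjoint intervals within $(j+1)$-runs, so their sum is at most $D_{j+1}$. Summing (10) over the runs gives
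$$N_j\le(\ell_j+o(1))g_jN_{j+1}+C(R_j+LR_{j+1}+D_{j+1}).$$
By Lemma 1 and $R_d=1$, the last term is at most $CL^{d-1-j}(L+\Lambda)$. Downward induction on $j$, together with $k\le N_2+R_2$, yields
$$k\le\Big(\prod_{j=2}^d\ell_j\prod_{j=2}^{d-1}g_j+o(L^{d-2})\Big)\Lambda+CL^{d-2}.$$

The product of the gaps is at most $(L/(d-2))^{d-2}$. It remains to show that $\prod_j\ell_j\le2\Gamma$, and we may assume that every $\ell_j$ is positive. Choose a pair $u,u'$ attaining $\hat c_2$ and active rows $u_j$ attaining $\hat c_j$. The vector $P_2u_3$ is nonzero, so it cannot be parallel to both $u$ and $u'$. Say it is not parallel to $u$. Then $u,u',u_3,\ldots,u_d$ is a linked basis with cosines $\hat c_2,\ldots,\hat c_d$. Hence $\prod_j\ell_j\le2\Gamma$. This proves (9), and with it (8) for connected $U$.

*General $U$.* If $d_*\le2$, apply Theorem 1 to each component and use Lemma 3(a). If $d_*\ge3$, apply (9) to the components of rank $d_*$ and Theorem 1 to the others, which contribute $O(L^{d_*-3})$. Lemma 3(a) then gives the upper bound in (8).

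For the lower bound, scale each component of rank $d_*$ as above with $\omega_1=1$, give the remaining rows norm 1, and use Lemma 3(b). ∎

**Remark 2.** The leading term in (8) depends neither on $\theta$ nor on the sampling probabilities. So the randomization in the GRMK method does not change the worst-case cost of scaling to first order. The lower bound holds on every sample path, for every initial error outside finitely many hyperplanes.

**Remark 3.** For three unit rows with pairwise inner products $1/2$, we have $c_2^2=1/4$ and $c_3^2=1/3$. Therefore
$$T_U(K)\sim\frac{\log K}{\log3\,\log4}.$$
For row norms $K,K,1$, the convergence factors in [6, 8] guarantee nothing better than order $K^2$.

## 4 The GMBK method

Theorem 1 applies to the GMBK method. Lemma 5 does not, because one block projection could solve a whole subsystem and end a run at once. For generic rows and a suitable scaling, the residual threshold never admits such a block.

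**Theorem 3.** *Let $d=\min(m,n)\ge3$. For almost every $m\times n$ matrix $U$ with unit rows, there are $C_1,C_2>0$ such that every method of Algorithm 1, including the GMBK method, satisfies*
$$C_1(\log K)^{d-2}\le T_U(K)\le C_2(\log K)^{d-2}$$
*for all large $K$. The constants depend only on $U$ and $\theta$.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, let $v_1,\ldots,v_d$ be the first $d$ rows, which are independent for almost every $U$. For nonempty $J\subseteq\{2,\ldots,d\}$, let $\Pi_J$ project onto the span of the rows in $J$. Put $j=\max J$ and $f_J=q_j-\Pi_Jq_j$.

We first show that, for almost every $U$, each $f_J$ has nonzero coordinates along $q_1$, $q_{j-1}$ and $q_j$. Since $\langle f_J,q_j\rangle=\|f_J\|^2$, it suffices to treat the first two. The vector $\Pi_Jq_j$ is a nonzero multiple of $w=v_j-\Pi_{J\setminus\{j\}}v_j$. So we need $\langle w,q_1\rangle\ne0$ and $\langle w,q_{j-1}\rangle\ne0$. Up to positive normalizing factors these are rational functions of the rows, so one example suffices.

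Take all pairwise inner products equal to $1/2$. Then $\langle w,v_l\rangle=0$ for $l\in J\setminus\{j\}$, and $\langle w,v_l\rangle=1/(2|J|)$ for $l\notin J$. In particular $\langle w,q_1\rangle\ne0$. Also, $q_{j-1}$ is a positive multiple of
$$v_{j-1}-\frac1{j-1}\sum_{l<j-1}v_l.$$
Its inner product with $w$ is positive if $j-1\notin J$. It is negative if $j-1\in J$, because $1\notin J$. This proves the claim.

Let $2h$ be the least modulus of all these coordinates, and define $G_0$ with this $h$. Use the scaling and grading of Lemma 5, with equal gaps $g>G_0$. As before, $\eta<h^2/12$, and rows outside the basis are never selected.

Suppose step $\tau$ uses a block $J\subseteq\{2,\ldots,d\}$, has level $j$, and has length $s$. By Lemma 2(a), $s\le p_j(\tau)\le|y_j(\tau)|+\eta s$, so $s\le2|y_j(\tau)|$. Moreover,
$$\|P_je_{\tau+1}-y_j(\tau)f_J\|\le p_{j-1}(\tau)\le\eta s.$$
It follows that
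$$|y_i(\tau+1)|\ge h|y_j(\tau)|\ge hs/2\qquad\text{for }i\in\{1,j-1,j\}.\tag{11}$$
After this step, row 1 has residual at least $\omega_1hs/2$ in modulus, and every other row has residual at most $2\omega_2s/\theta$. Since $g>G_0$, the next block must be $\{1\}$. That step makes the first residual zero, so the following block again omits row 1.

Start from $e_0=q_d$, for which the first residual is zero. By induction, (11) holds at every step of level at least 2. Thus the bounds in (7) hold, and a step of level $j\ge2$ multiplies $|y_j|$ by at least $h$. The count in Lemma 5 now applies with $\lambda_j=\log(1/h)$ and gives
$$T(A)\ge\frac{(g-G_0)^{d-2}}{(\log(1/h))^{d-1}}.$$
Finally, take $g=(\log K-\log(4/(\theta\sigma)))/(d-1)$. ∎

**Remark 4.** For the GMBK method we obtain the order of $T_U(K)$ for almost every $U$. We have not determined its leading constant, or its order on the exceptional set.

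## 5 Examples in growing dimension

Theorems 2 and 3 keep the hyperplanes fixed. We now let their number grow while keeping them well conditioned. Fix $\kappa>1$ and a single-row method. Let $S(n,K)$ be the supremum of $T(A)$ over nonsingular $n\times n$ matrices $A=WU$ with $K(A)\le K$ and $\operatorname{cond}_2(U)\le\kappa$. All these matrices have $\sigma\ge1/\kappa$.

For comparison, the GRK method always selects a row whose squared distance is at least half the largest one. It therefore has $T(A)\le2n\kappa^2$ on this whole class, for every $K$.

**Theorem 4.** *(a) There are $C_0,C_1,C_2>0$, depending only on $\kappa$ and $\theta$, such that for $n\ge3$ and $\log K\ge C_0n$,*
$$\Big(\frac{C_1\log K}n\Big)^{n-2}\le S(n,K)\le\Big(\frac{C_2\log K}n\Big)^{n-2}.$$

*(b) For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,\kappa,\theta)$ such that for $K\ge C$ and $n\ge C\log K$,*
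$$nK^{2-\varepsilon}\le S(n,K)\le(\kappa/\theta)^2\,nK^2.$$

*Proof.* The upper bound in (a) follows from Theorem 1 and $n\le3(n-2)$. The upper bound in (b) follows from (3).

For the lower bounds, choose $0<\delta\le1/4$ with $(1+2\delta)/(1-2\delta)\le\kappa$, and put $\lambda=\log(2/\delta^2)$. Both examples below satisfy $\|U-I\|\le2\delta$. Hence they have $\operatorname{cond}_2(U)\le\kappa$ and $\sigma\ge1/2$.

(a) Let $f_1,\ldots,f_n$ be the coordinate vectors, and take the rows
$$v_1=f_1,\qquad v_j=\sqrt{1-\delta^2}\,f_j+\delta f_{j-1}\quad(j\ge2).$$
This basis is linked, with $h=c_j=\delta$ and $G_0\le\log(48/(\theta\delta)^2)$. Apply Lemma 5 with all gaps equal to $\log K/(n-1)$. For large $C_0$ these gaps are at least $2G_0$, and $\lambda_j\le\lambda$. Therefore
$$T(A)\ge\frac1\lambda\Big(\frac{\log K}{2n\lambda}\Big)^{n-2}\ge\Big(\frac{\log K}{2n\lambda^2}\Big)^{n-2}.$$

(b) Let $B\ge2$ be a power of two, and let $H$ be an orthogonal $B\times B$ matrix with entries $\pm B^{-1/2}$. Arrange coordinate vectors $f_{j,i}$ in $t$ layers of size $B$, followed by a layer containing only $f_{t+1,1}$. Take the rows
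$$u_{1,i}=f_{1,i},\qquad u_{j,i}=\sqrt{1-\delta^2}\,f_{j,i}+\delta\sum_{l=1}^BH_{il}f_{j-1,l}\quad(j\ge2).$$
Give the rows of layer $j$ the norm $\omega_j=Q^{-j}$, where $Q=42\sqrt B/(\theta\delta)^2$. Let $V_j$ be the span of the first $j$ layers. By (2), the numbers $a_j=\omega_j/(3\sqrt B)$ complete a grading, with $\eta_j=\theta\delta^2/14$.

Suppose step $\tau$ has level $j\ge2$ and length $s$, and let $\tau'$ be the next step of level at least $j$. Step $\tau$ changes every coordinate of layer $j-1$ by $\delta s/\sqrt B$ in modulus. In the intervening run, the coordinate along $f_{j-1,l}$ can be changed only by the row $u_{j-1,l}$. If $X$ rows of layer $j-1$ are unused in this run, Lemma 2(a) gives
$$\delta s\sqrt{X/B}\le p_{j-1}(\tau)+p_{j-1}(\tau')\le7\eta_js/\theta=\delta^2s/2.$$
Thus the run contains at least $B/2$ steps of level $j-1$.

Consecutive steps on the last row are therefore separated by at least $(B/2)^t$ steps. Only that row changes the last coordinate, and by Lemma 2(b) it multiplies that coordinate by at least $\delta^2/2$. So this system, of dimension $Bt+1$, satisfies the hypothesis of Lemma 3(b) with $T_c=(B/2)^t/(2\lambda)$.

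Choose $B$ so large that $B/2\ge Q^{2-\varepsilon/2}$, and put $t=\lfloor\log K/\log Q\rfloor$. For large $C$ we have $t\ge1$ and $n\ge Bt+1$. Take the direct sum of $\lfloor n/(Bt+1)\rfloor$ copies, and fill the remaining dimensions with coordinate rows of norm $\omega_1$. The ratio of row norms is $Q^t\le K$. Lemma 3(b) gives
$$T(A)\ge\frac{n}{4\lambda(Bt+1)}\Big(\frac KQ\Big)^{2-\varepsilon/2}.$$
This is at least $nK^{2-\varepsilon}$ for large $K$. ∎

**Remark 5.** In part (a), take $\log K$ to be a sufficiently large constant multiple of $n$. The Motzkin and GRMK methods then need exponentially many iterations per digit on a bidiagonal system whose normalized rows are nearly orthonormal, while the GRK method needs $O(n)$. This is analogous to the Klee-Minty example [16], in which geometrically graded data mislead a largest-coefficient rule. Part (b) shows that the exponent 2 in the known convergence factors cannot be lowered uniformly in the dimension, although by Theorem 1 no fixed set of hyperplanes exhibits any positive power of $K$.
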